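\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\bxi}{\boldsymbol{\xi}^{(N)}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf A Short Proof of Consistency for Bayesian Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.} We give a short proof of the theorem of Shapiro, Zhou and Lin that the posterior distribution of a possibly misspecified parametric model concentrates almost surely on the minimizers of the Kullback-Leibler divergence. The proof compares a small ball around a suboptimal parameter directly with a small ball around an optimal one. This bounds the logarithm of the posterior density by a random walk with negative drift. The only limit theorems used are dominated convergence and the scalar strong law of large numbers. Neither a uniform law of large numbers nor a separate asymptotic estimate of the marginal likelihood is needed. We work under the original assumptions, and also recover the exponential bound on the posterior density and the convergence of objective functions, optimal values and optimal solutions.

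\section{Introduction}\label{sec-intro}

Bayesian Distributionally Robust Optimization (Bayesian-DRO), introduced by Shapiro, Zhou and Lin \cite{SZL}, deals with the problem
\begin{equation}\label{bdro}
\min_{x\in\X}\ \bbe_{\theta_N}\Big[\sup_{Q\in\mathfrak{M}^\theta}\bbe_{Q}[G(x,\xi)]\Big].
\end{equation}
Here $\X\subset\bbr^n$ is a nonempty feasible set, $G$ is a cost function, and $\xi$ is a random vector with values in $\Xi\subset\bbr^d$. For each $\theta\in\Theta\subset\bbr^k$, the set $\mathfrak{M}^\theta$ consists of distributions close to a reference density $f(\cdot|\theta)$. The outer expectation is over a random parameter $\theta_N$ with the posterior density
\begin{equation}\label{bayes}
p(\theta|\bxi)=\frac{f(\bxi|\theta)\,p(\theta)}{\int_\Theta f(\bxi|v)\,p(v)\,dv},
\qquad f(\bxi|\theta):=\prod_{i=1}^N f(\xi_i|\theta),
\end{equation}
where $p$ is the prior density and $\bxi=(\xi_1,\dots,\xi_N)$ are the data.

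The analysis of \eqref{bdro} rests on a consistency theorem, \cite[Theorem 3.1]{SZL}. For almost every data sequence, $\theta_N$ approaches in probability the set of parameters that fit the true distribution best in Kullback-Leibler (KL) divergence. The model may be misspecified, and the best parameter need not be unique. Moreover, away from that set the posterior density decays exponentially and uniformly \cite[Lemma 3.1]{SZL}.

Results of this kind go back to Berk \cite{Berk}, and the usual proofs follow one of two routes. The first establishes a uniform Law of Large Numbers (LLN) for the log-likelihood, and then passes to the posterior by a second approximation argument (e.g., \cite[Section 1.3]{GR}, \cite{EPY}, \cite{SZL}). The second, in the tradition of Schwartz \cite{Schwartz}, obtains separate exponential estimates for the numerator and the denominator of \eqref{bayes}, and then matches their rates (e.g., \cite[Section 7.4]{Schervish}, \cite{SR}). The general theorems of \cite{Miller,Mildner} apply far beyond the present setting, but they assume a control of the likelihood that would still have to be verified here.

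In this paper the two stages of these proofs are replaced by one. We apply the scalar LLN to the largest log-likelihood ratio that a single observation can produce between two small balls. One ball contains the point where the posterior is evaluated, and the other carries a part of the integral in \eqref{bayes}. Thus the same random variable controls the numerator and the denominator.

The ingredients are classical. Local suprema combined with a finite cover are due to Wald \cite{Wald}. Comparing posterior odds is the standard argument for a finite parameter set, and its extension to small neighborhoods is outlined in \cite[Appendix B]{BDA}. Our contribution is only the short and complete form of the argument, which also delivers the bound on the density.

Section \ref{sec-post} proves posterior consistency and compares the proof with earlier ones. Section \ref{sec-opt} treats the optimization problem, and Section \ref{sec-concl} concludes.

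\section{Analysis}

Let $\xi_1,\xi_2,\dots$ be independent with common distribution $Q_*$ and density $q_*$. The abbreviation w.p.1 (with probability one) refers to the law of this sequence.

\subsection{Consistency of the posterior distribution}\label{sec-post}

The following conditions are those of \cite[Assumption 3.1]{SZL}.

\begin{assu}\label{assump}
{\rm (i)} $\Theta$ is compact and convex, and has an interior point.
{\rm (ii)} $0<c_2\le p(\theta)\le c_1$ on $\Theta$ for some constants $c_1,c_2$.
{\rm (iii)} $q_*$ is positive on $\Xi$.
{\rm (iv)} $f$ is positive on $\Xi\times\Theta$.
{\rm (v)} $f(\xi|\cdot)$ is continuous for each $\xi$.
{\rm (vi)} $|\ln f(\xi|\theta)|\le D(\xi)$ on $\Xi\times\Theta$ for some $Q_*$-integrable function $D$.
\end{assu}

Define
\[
\psi(\theta):=\bbe_{Q_*}[\ln f(\xi|\theta)],\qquad
\Theta^*:=\arg\max_{\theta\in\Theta}\psi(\theta).
\]
The KL divergence from $q_*$ to $f(\cdot|\theta)$, when finite, equals a constant minus $\psi(\theta)$, so that $\Theta^*$ is its set of minimizers. By dominated convergence $\psi$ is continuous, and hence $\Theta^*$ is nonempty. Fix any $\theta^*\in\Theta^*$.

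Write $B_r(\theta):=\{u\in\Theta:\|u-\theta\|<r\}$. For every $r>0$,
\begin{equation}\label{mass}
\pi_r:=\int_{B_r(\theta^*)}p(v)\,dv>0.
\end{equation}
Indeed, by convexity $B_r(\theta^*)$ contains $\theta^*+t(\Theta-\theta^*)$ for small $t>0$, and so $\pi_r\ge c_2t^k\vol(\Theta)$.

All the work is done in the next lemma. A supremum of the density over the empty set is taken to be zero.

\begin{lemma}\label{lem}
Let Assumption \ref{assump} hold. Let $K\subset\Theta$ be compact, and let $\gamma\ge0$ satisfy $\psi(\theta^*)-\psi(\theta)>\gamma$ for all $\theta\in K$. Then
\begin{equation}\label{decay}
\lim_{N\to\infty}\ e^{N\gamma}\sup_{u\in K}p(u|\bxi)=0\quad\text{w.p.1}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta\in K$ and put\footnote{By continuity the supremum may be taken over a countable dense set of pairs $(u,v)$, so $Y_r$ is measurable.}
\[
Y_r(\xi):=\sup_{u\in B_r(\theta),\ v\in B_r(\theta^*)}\ \ln\frac{f(\xi|u)}{f(\xi|v)}.
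\]
We have $|Y_r|\le 2D$, and $Y_r(\xi)\to\ln f(\xi|\theta)-\ln f(\xi|\theta^*)$ as $r\downarrow0$. By dominated convergence we can fix $r=r(\theta)>0$ with $\bbe_{Q_*}[Y_r]<-\gamma$.

Let $S_N:=\sum_{i=1}^N Y_r(\xi_i)$. For $u\in B_r(\theta)$ and $v\in B_r(\theta^*)$, the definition of $Y_r$ gives $f(\bxi|v)\ge e^{-S_N}f(\bxi|u)$. Therefore
\begin{equation}\label{key}
p(u|\bxi)\le\frac{c_1f(\bxi|u)}{\int_{B_r(\theta^*)}f(\bxi|v)\,p(v)\,dv}
\le\frac{c_1}{\pi_r}\,e^{S_N},\qquad u\in B_r(\theta).
\end{equation}
By the strong LLN, $S_N+N\gamma\to-\infty$ w.p.1, so \eqref{decay} holds with $B_r(\theta)$ in place of $K$. These balls do not depend on the data, and finitely many of them cover $K$.
\end{proof}

It remains to choose $K$ and $\gamma$. Following \cite{SZL}, for $\e,\beta>0$ let
\begin{align*}
V_\e&:=\{\theta\in\Theta:\psi(\theta^*)-\psi(\theta)\ge\e\},\\
\kappa(\beta)&:=\vol\{\theta\in\Theta:\psi(\theta^*)-\psi(\theta)<\beta\}.
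\end{align*}
The last set contains some $B_r(\theta^*)$, so $0<\kappa(\beta)<\infty$. Parts (a) and (b) below are, respectively, Theorem 3.1 and Lemma 3.1 of \cite{SZL}.

\begin{theorem}\label{th-main}
Let Assumption \ref{assump} hold.
\begin{itemize}
\item[\rm (a)] For almost every data sequence, $\dist(\theta_N,\Theta^*)\to0$ in probability. In particular, if $\Theta^*=\{\theta^*\}$, then for almost every data sequence $\theta_N\to\theta^*$ in probability.
\item[\rm (b)] If $0<\beta<\alpha<\e$, then w.p.1 for all sufficiently large $N$,
\[
\sup_{\theta\in V_\e}p(\theta|\bxi)\le\kappa(\beta)^{-1}e^{-N(\alpha-\beta)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), apply Lemma \ref{lem} with $\gamma=0$ to the countably many compact sets $K_m:=\{\theta\in\Theta:\dist(\theta,\Theta^*)\ge1/m\}$, $m=1,2,\dots$. Then w.p.1, for every $m$,
\[
\int_{K_m}p(u|\bxi)\,du\le\vol(\Theta)\sup_{u\in K_m}p(u|\bxi)\to0.
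\]
For (b), take $K=V_\e$ and $\gamma=\alpha-\beta<\e$. The sequence in \eqref{decay} tends to zero, so it is eventually below $\kappa(\beta)^{-1}$.
\end{proof}

\begin{remark}
A proof by the first route of Section \ref{sec-intro} can look brief because it quotes the uniform LLN. The standard proof of that law already takes local suprema and uses dominated convergence, the scalar LLN and a finite cover. Here these steps give the bound on the posterior itself. The two-sided approximation of $\psi$ drops out, and so does the subsequent comparison of two level sets with its error tolerances.

On the second route, one may bound the numerator of \eqref{bayes} by Wald's argument, which again takes these same steps. The denominator then gets a lemma of its own, proved with the LLN, Fubini's theorem and Fatou's lemma (see \cite[Lemma 4.4.1]{GR}). Letting $v$ vary in the definition of $Y_r$ removes both that lemma and the matching of rates.

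The complete proof closest in outline to ours that we know of is that of Sriram and Ramamoorthi \cite[Theorem 2.1]{SR}. They also find, around each suboptimal point, a neighborhood of vanishing posterior mass, and conclude by compactness. Their local step combines the denominator lemma with fractional moments, an induction on $N$ and the Borel-Cantelli lemma. It requires continuity of expected likelihood ratios, which under Assumption \ref{assump} may be infinite (take a normal location model and Student data with finite variance). Inequality \eqref{key} replaces this local step.
\end{remark}

\begin{remark}\label{rem-general}
Condition (iii) was not used, and convexity and the lower bound $c_2$ served only to give \eqref{mass}. For an arbitrary prior measure, the computation \eqref{key} bounds the density of the posterior with respect to the prior by $e^{S_N}/\pi_r$. Hence the same proof gives part (a), under (iv)--(vi), for any compact metric space $\Theta$ and any prior whose support meets $\Theta^*$. With Birkhoff's ergodic theorem in place of the LLN, it also covers stationary ergodic data.
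\end{remark}

\subsection{Consistency of the optimization problem}\label{sec-opt}

For a function $H:\X\times\Theta\to\bbr$, consider the problems
\begin{equation}\label{problems}
\min_{x\in\X}\Big\{g_N(x):=\int_\Theta H(x,\theta)\,p(\theta|\bxi)\,d\theta\Big\}
\qquad\text{and}\qquad
\min_{x\in\X}H(x,\theta^*).
\end{equation}
The first is \eqref{bdro} when $H(x,\theta)=\sup_{Q\in\mathfrak{M}^\theta}\bbe_Q[G(x,\xi)]$. Let $\vartheta_N$ and $\vartheta^*$ be the respective optimal values, and $\s_N$ and $\s^*$ the sets of optimal solutions.

The limit \eqref{unif} below is \cite[Theorem 3.2]{SZL}, where it is proved by covering $\X$. The cover can be avoided by moving the supremum inside the integral. A similar step is taken for a control problem in \cite[Proposition 1]{SZLW}.

\begin{theorem}\label{th-opt}
Let Assumption \ref{assump} hold with $\Theta^*=\{\theta^*\}$. Let $\X$ be compact and $H$ continuous on $\X\times\Theta$. Then w.p.1,
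\begin{equation}\label{unif}
\Delta_N:=\sup_{x\in\X}|g_N(x)-H(x,\theta^*)|\to0,
\end{equation}
and consequently $\vartheta_N\to\vartheta^*$ and $\sup_{x\in\s_N}\dist(x,\s^*)\to0$.
\end{theorem}

\begin{proof}
Since $H$ is uniformly continuous, the function
\[
\omega(\theta):=\max_{x\in\X}|H(x,\theta)-H(x,\theta^*)|
\]
is continuous on $\Theta$, and $\omega(\theta^*)=0$. For every $r>0$,
\[
\Delta_N\le\int_\Theta\omega(\theta)\,p(\theta|\bxi)\,d\theta
\le\sup_{B_r(\theta^*)}\omega+\Big(\max_\Theta\omega\Big)\int_{\Theta\setminus B_r(\theta^*)}p(\theta|\bxi)\,d\theta.
\]
Letting $N\to\infty$, with Theorem \ref{th-main}(a), and then $r\downarrow0$ gives \eqref{unif}.

Next, $|\vartheta_N-\vartheta^*|\le\Delta_N$, and $H(x,\theta^*)\le\vartheta^*+2\Delta_N$ for $x\in\s_N$. For any $\delta>0$, the continuous function $H(\cdot,\theta^*)-\vartheta^*$ has a positive lower bound on the compact set $\{x\in\X:\dist(x,\s^*)\ge\delta\}$. So $\s_N$ does not meet that set once $N$ is large.
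\end{proof}

\begin{remark}
The proof does not use \cite[Lemma 3.2]{SZL}, which asserts that $\int_\Theta h(\theta)p(\theta|\bxi)d\theta\to h(\theta^*)$ for every upper semicontinuous $h$. That statement needs a stronger hypothesis: for the indicator function of $\{\theta^*\}$, every integral is $0$ while $h(\theta^*)=1$. The estimate above, with $\omega=|h-h(\theta^*)|$, proves it for bounded measurable $h$ that are continuous at $\theta^*$. Theorems 3.1 and 3.2 of \cite{SZL} are not affected.
\end{remark}

\section{Conclusions and Future Work}\label{sec-concl}

Posterior consistency and the exponential decay of the posterior density both follow from inequality \eqref{key}, the scalar LLN and compactness. Consistency of Bayesian-DRO then takes one more inequality. Since \eqref{key} holds for every sample and every $N$, any tail bound for the sum $S_N$ gives a finite-sample bound for the posterior on the corresponding ball. It would be interesting to see whether such bounds are sharp enough to guide the choice of the ambiguity sets in \eqref{bdro}.

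\end{document}
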